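# A sharp width exponent for linear rollouts of randomly sampled Koopman-informed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman-informed recurrent neural networks build their hidden neurons from random pairs of states and fit linear dynamics to the neurons' outputs. It is known that, for some hidden layer, a single lift followed by linear steps predicts up to any given horizon $T$. We determine how fast the width $M$ must grow with $T$ when the pairs are drawn independently from a bounded density.

Consider a $C^2$ map of a convex body in $\mathbb R^d$ for which almost every state has a regular Lyapunov exponent, as it does when volume is preserved. Let $\lambda$ be the essential supremum of the largest exponent. If $M$ grows at an exponential rate below $d\lambda$, then with probability tending to one the error of every linear rollout stays bounded away from zero. This holds for every locally bounded activation function and for matrices of any size of entries. At any rate above $d\lambda$, with tanh neurons, suitable matrices make the error vanish. For symplectic maps and uniformly distributed data, the infinite-data matrices of extended dynamic mode decomposition do so.

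For analytic maps, the same tanh layer is accurate for order $M^{1/d}$ steps if the state is lifted again at each step and the infinite-data fit uses a singular value cutoff. In an explicit example, the longest usable interval between two lifts is $d^{-1}\log_2M+O(1)$.

## 1 Introduction

A Koopman predictor lifts the state $h$ of a dynamical system to features $\mathcal F_M(h)\in\mathbb R^M$, advances them with a matrix $K$, and reads off the state with a matrix $C$. It can be run in two ways. The *linear rollout* lifts once and returns $CK^t\mathcal F_M(h)$. The *re-lifted rollout* returns to the state space after each step and lifts again. Only the first is a linear model.

In the Koopman-informed recurrent neural networks of Bolager et al. (2026), the features are neurons constructed from random pairs of states (Bolager et al., 2023). The matrix $K$ comes from extended dynamic mode decomposition (EDMD). Building on Korda & Mezić (2018), the authors prove that for every horizon *some* hidden layer makes the linear rollout accurate. They give no width, and they propose a version for the random layer as future work. They also report that re-lifting performs better in practice and leave the reason open.

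We show how far such a probabilistic theorem can go. Under the assumptions of Section 2, a random layer needs width $e^{d\lambda T}$ for the linear rollout, up to an arbitrarily small change in the exponent, and with tanh neurons this width suffices. The statement holds for each individual system. For analytic systems, a width of order $T^d$ suffices with re-lifting, which gives an exponential separation between the two rollouts.

The closest lower bounds we know are those of Hauser & Hölz (2025). They are exponential in the entropy for dictionaries of indicator functions of a partition, and linear in $T$ for general dictionaries. Nothing more than linear growth can hold in general, because the coordinates of the first $T$ iterates form an exact dictionary. Our exponential bound covers every locally bounded activation, and its exponent can be $d$ times the entropy. Exponential bounds for approximating iterated interval maps are also known for semi-algebraic activations (Telgarsky, 2016; Bu et al., 2020), a class that excludes tanh.

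The benefit of re-lifting was observed by Constante-Amores et al. (2024), and Fathi et al. (2023) proposed doing it periodically. Böger et al. (2026) derive an identity for the difference of the two rollouts and show that a finite dictionary containing the state cannot close exactly on a chaotic system. We add quantitative bounds in terms of the width.

Our argument starts from dimension counting (Barron, 1993; Yehudai & Shamir, 2019). Hsu et al. (2021) used symmetries of the weight distribution to transfer such a count to a single target function. The distribution of pairs is not invariant under dilations or translations. We use instead that all its transformed copies fit inside one slightly wider random layer. Our upper bounds rest on an approximation lemma in the spirit of Mhaskar (1996). Fu & Wang (2026) and Ming & Yu (2026) prove related rates for other random feature distributions.

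Section 2 states the results, Section 3 works out an example, and Section 4 discusses limitations. The proofs of the theorems are in Appendix A.

## 2 Mathematical framework

We consider the system $h_t=F(h_{t-1})$, with Koopman operator $\mathcal Kf=f\circ F$.

**Assumption 1.**

1. The state space $\mathcal H\subset\mathbb R^d$ is compact and convex, with nonempty interior. The map $F:\mathbb R^d\to\mathbb R^d$ is $C^2$, has bounded first and second derivatives, and satisfies $F(\mathcal H)\subset\mathcal H$.
2. The data distribution $\mu$ is a probability measure on $\mathcal H$ whose density is bounded above and away from zero.
3. The pairs $(x_j,x_j')$, $j\le M$, are independent with a common bounded density $p$ on $\mathcal H^2$. The activation $\sigma$ is Borel and locally bounded.

This assumption is in force throughout. Any map that is $C^2$ near $\mathcal H$ and maps $\mathcal H$ into itself can be modified away from $\mathcal H$ to satisfy the first item.

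We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and for the operator norm of a matrix, and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. The letters $c$ and $A$ denote small and large positive constants. They may change from line to line and do not depend on $M$ or $T$.

### 2.1 Sampled layers

Fix $s_1\ne0$ and $s_2\in\mathbb R$. The sampled layer $\mathcal F_M$ has the neurons

$$
h\mapsto\sigma\Big(s_1\frac{\langle x_j'-x_j,\;h-x_j\rangle}{|x_j'-x_j|^2}+s_2\Big),\qquad j\le M, \tag{1}
$$

and $V$ denotes their span. Assumption 1 covers uniform pairs. It also covers the choice of Bolager et al. (2026), whose density relative to $\mu\otimes\mu$ is proportional to $|F(x')-F(x)|/|x'-x|$.

The best error of a linear rollout is the random variable

$$
\mathcal E_{M,T}=\inf_{C,K}\ \max_{0\le t\le T}\|CK^t\mathcal F_M-F^t\|.
$$

We also consider the particular matrices of EDMD, in their infinite-data form. Let $G=\int\mathcal F_M\mathcal F_M^\top d\mu$. For a cutoff $\rho\ge0$, let $G^+$ invert $G$ on its eigenvalues above $\rho^2$ and vanish on the remaining eigenspaces. Set

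$$
K=\Big(\int(\mathcal F_M\circ F)\,\mathcal F_M^\top d\mu\Big)G^+,\qquad C=\Big(\int h\,\mathcal F_M^\top d\mu\Big)G^+. \tag{2}
$$

Then $CK^t\mathcal F_M=(P\mathcal K)^tP\,\mathrm{id}$, where $P$ is the orthogonal projection onto the retained subspace of $V$. We put $\rho_M=e^{-M^{1/d}}$.

### 2.2 What a sampled layer can resolve

For a function $g$ on $\mathcal H$, extended by zero, let $g_{>n}$ and $g_{\le n}$ be its Fourier projections onto $|\xi|>n$ and $|\xi|\le n$. Our first result says that a random layer of width much smaller than $n^d$ misses essentially all of $g_{>n}$.

**Theorem 1.** *There is $c>0$, depending only on $\mathcal H$, with the following property. Let $g$ be measurable with $|g|\le1$, let $0<\epsilon<1$, and suppose that $M\|p\|_\infty\le c\,\epsilon^{d+4}n^d$. Then, with probability at least $1-\epsilon$,*

$$
\inf_{v\in V}\int_{\mathcal H}|g-v|^2\,dh\ \ge\ \|g_{>n}\|_2^2-\epsilon .
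$$

The density $p$ may depend on $g$, and the output weights are unrestricted. Adapting the sampling to the target can therefore improve this bound only through the factor $\|p\|_\infty$.

### 2.3 The width of a linear rollout

Put $\phi_m(h)=m^{-1}\log\max\{1,\|DF^m(h)\|\}$.

**Definition 1.** A state $h$ is *regular* if $\lambda(h)=\lim_{t\to\infty}\phi_t(h)$ exists and

$$
\lambda(h)=\inf_{m\ge1}\ \limsup_{t\to\infty}\ \frac1t\sum_{i<t}\phi_m(F^ih).
$$

Thus $\lambda(h)$ is the positive part of the largest Lyapunov exponent. By the theorems of Kingman and Birkhoff, almost every state is regular with respect to any invariant probability measure. In particular, Lebesgue-almost every state is regular if $F$ preserves volume. The same is true in the basin of a uniformly hyperbolic attractor (Bowen & Ruelle, 1975; Ruelle, 1979).

**Theorem 2.** *Let $\lambda_0>0$, let $M=M(T)$, and let $T\to\infty$.*

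*(a) Suppose that the regular states with $\lambda(h)>\lambda_0$ have positive Lebesgue measure. Then there is $\epsilon_0>0$, depending on the system and on $\lambda_0$, such that*

$$
M\le e^{d\lambda_0T}\quad\Longrightarrow\quad \mathbb P(\mathcal E_{M,T}\ge\epsilon_0)\to1 .
$$

*(b) Suppose that $\sigma=\tanh$, that almost every state is regular, and that $\lambda:=\operatorname{ess\,sup}\lambda(h)<\lambda_0$. If $M\ge e^{d\lambda_0T}$, then $\mathcal E_{M,T}\to0$ in probability.*

*(c) In (b), suppose also that $F$ is a symplectic diffeomorphism of $\mathcal H$ onto itself and that $\mu$ is uniform. Then the EDMD matrices (2), with any cutoff $0\le\rho\le\rho_M$, satisfy $\max_{t\le T}\|CK^t\mathcal F_M-F^t\|\to0$ in probability.*

*Proof outline.*

- Lemma 1 linearizes $F^t$ on small balls. At a suitable time $t\le T$, this places a fixed amount of the energy of $F^t$ at frequencies well above $e^{\lambda_0T}$. Theorem 1 then gives (a).
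- Lemma 2 shows that a sampled tanh layer reproduces polynomials of degree $cM^{1/d}$. Outside a small set, $F^t$ has Lipschitz constant $o(e^{\lambda_0T})$, which gives (b).
- For (c), we remove the strongly expanded orbits from the observable once, so that their errors do not accumulate over the rollout.

The full proof is in Appendices A.2 and A.4.

**Remark.** Part (a) produces a time at which no function in $V^d$ is accurate. It therefore survives regularization, training $K$ on several steps, and refitting the readout for each $t$. The systems in (c) have an isometric Koopman operator, as the convergence theorem of Bolager et al. (2026) allows. They include chaotic ones, such as the Bernoulli diffeomorphisms of the disc constructed by Katok (1979).

### 2.4 The effect of lifting again

The rollout with *lifting period* $\tau$ starts at $\hat h_0=h$ and sets

$$
\hat h_{j\tau+t}=CK^t\mathcal F_M(\hat h_{j\tau}),\qquad j\ge0,\quad 1\le t\le\tau .
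$$

The case $\tau=1$ is the recurrent network of Bolager et al. (2026). The first $\tau$ steps form a linear rollout, so Theorem 2(a) limits $\tau$ for chaotic systems.

**Theorem 3.** *Let $\sigma=\tanh$, and let $C,K$ be given by (2) with $\rho=\rho_M$. Suppose that one of the following holds, where $c>0$ is a sufficiently small constant:*

1. *$F$ is real-analytic near $\mathcal H$, and $\tau=1$;*
2. *$F$ is a polynomial of degree $k\ge2$ near $\mathcal H$, and $k^\tau\le cM^{1/d}$.*

*Then for large $M$, with probability $1-O(1/M)$,*

$$
\sup_{h\in\mathcal H}|\hat h_t-F^t(h)|\le e^{-cM^{1/d}}\qquad\text{for all }t\le cM^{1/d}.
$$

The proof is in Appendix A.5. The linear rollout must represent $F^T$, whose frequencies grow exponentially with $T$. The re-lifted rollout only represents the iterates up to $F^\tau$, and it can do so with exponential accuracy.

## 3 An example

Let $\mathcal H=[-1,1]^d$, let $\mu$ be uniform, let $\sigma=\tanh$, and near $\mathcal H$ let

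$$
F(h)=(2h_1^2-1,\ h_2/2,\ \dots,\ h_d/2).
$$

This is the logistic map together with $d-1$ decoupled contracting coordinates. Its topological entropy and its almost-everywhere largest Lyapunov exponent both equal $\log2$, whatever $d$ is. Put $\tau_M=d^{-1}\log_2M$.

**Corollary 1.** *For this system the following hold.*

*(a) If $1\le\tau\le\tau_M-A$, then the conclusion of Theorem 3 holds.*

*(b) For each $0<\epsilon<1$ there is $A_\epsilon$ such that, if $\tau\ge\tau_M+A_\epsilon$, then with probability at least $1-\epsilon$ every $v\in V$ satisfies $\|v-F_1^\tau\|^2\ge(1-\epsilon)\|F_1^\tau\|^2$. Here $F_1^\tau$ is the first coordinate of $F^\tau$.*

*(c) There are deterministic pairs, giving layers of width $O(2^T)$, for which $\mathcal E_{M,T}\to0$.*

*Proof.* Part (a) is Theorem 3 with $k=2$.

For (b), the function $g=F_1^\tau$ is the Chebyshev polynomial of degree $2^\tau$ in $h_1$. It satisfies $\|g\|\ge c$ and has an antiderivative in $h_1$ bounded by $A2^{-\tau}$. Integration by parts and the trace inequality on the cube give

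$$
\|g_{\le n}\|_2^2=\int_{\mathcal H}g\,g_{\le n}\le A2^{-\tau}\big(\|g_{\le n}\|_2+\|\nabla g_{\le n}\|_2\big)\le A2^{-\tau}(1+n).
$$

Apply Theorem 1 with $n$ a sufficiently large multiple of $M^{1/d}$, and then choose $A_\epsilon$ large.

For (c), each coordinate of $F^t$, $t\le T$, is a polynomial of degree at most $2^T$ in a single variable. Lemma 2 in dimension one provides $O(2^T)$ pairs whose neurons approximate such polynomials with relative error at most $e^{-2^T}$. Place a copy of these pairs on each coordinate axis, and construct $C$ and $K$ as in the proof of Theorem 2(b). ∎

Lengthening the lifting period by a bounded number of steps thus reduces the horizon from at least $cM^{1/d}$ to $O(\log M)$. Just past the threshold, the prediction of the first coordinate is essentially no better than zero.

The example also shows what random sampling costs. Chosen pairs reach the horizon $T$ with $O(2^T)$ neurons. Random pairs need order $2^{dT}$, and by (a) EDMD succeeds at that order. Each contracting coordinate adds as much to the exponent as the chaotic one.

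## 4 Conclusion

For the systems in Theorem 2, the width of a randomly sampled tanh layer must grow at the rate $d\lambda$ if its rollout is to stay linear. A different activation or a different way of fitting the matrices cannot lower this rate. For analytic systems, re-lifting replaces exponential growth by polynomial growth.

These results have limitations. The lower bound concerns independently sampled pairs, and Corollary 1(c) shows that chosen pairs can do better. In Theorem 2(b), the matrix $K$ need not be the EDMD matrix; we prove that EDMD attains the exponent only for symplectic maps and in Section 3. The upper bounds assume infinite data and exact arithmetic. We do not claim that the horizon in Theorem 3 is optimal.

## Appendix A: Theory

### A.1 Sampled layers miss high frequencies

*Proof of Theorem 1.* Here all constants depend only on $\mathcal H$, and $\operatorname{dist}$ refers to $L^2(\mathcal H,dh)$. We first prove that, for every width $M$ and every $0<\delta<1$,

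$$
\mathbb E\operatorname{dist}(g,V)^2\ge\|g_{>n}\|_2^2-A\big(\delta+M\|p\|_\infty\delta^{-d-1}n^{-d}\big). \tag{3}
$$

**Step 1: localization.** Equip the unit ball $\mathbb B$ with normalized Lebesgue measure, and write $\operatorname{dist}_{\mathbb B}$ for the corresponding $L^2$ distance. Consider the similarities

$$
\Psi(y)=a+\delta sRy .
$$

Here $R$ is Haar distributed on $O(d)$, and $s$ is independent of $R$, with density proportional to $s^{d-1}$ on $[1,2]$. Let $\Omega=\{a:B(a,2\delta)\subset\mathcal H\}$.

For fixed $s$, $R$ and $y\in\mathbb B$, the map $a\mapsto\Psi(y)$ translates $\Omega$ into $\mathcal H$. By Fubini's theorem,

$$
\operatorname{dist}(g,V)^2\ge\int_\Omega\mathbb E_{s,R}\operatorname{dist}_{\mathbb B}(g\circ\Psi,V\circ\Psi)^2\,da. \tag{4}
$$

**Step 2: one layer dominates all transformed layers.** Formula (1) is invariant under similarities. Hence $V\circ\Psi$ is spanned by the neurons of the pairs $(\Psi^{-1}x_j,\Psi^{-1}x_j')$.

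Let $D=\operatorname{diam}\mathcal H$. For $a\in\Omega$, these pairs lie in $B(0,D/\delta)^2$ and have density at most $(2\delta)^{2d}\|p\|_\infty$. This is $\kappa$ times the uniform density on $B(0,D/\delta)^2$, where

$$
\kappa=|\mathbb B|^2(2D)^{2d}\|p\|_\infty\ge1 .
$$

Let $V'$ be spanned by the neurons of $M'=\lceil\kappa M/\delta\rceil$ independent uniform pairs in $B(0,D/\delta)^2$. The law of $V'$ does not depend on $\Psi$. Rejection sampling produces $M$ transformed pairs from uniform ones in $\kappa M$ trials on average. By Markov's inequality, for each $\Psi$ there is thus a coupling under which $V\circ\Psi\subset V'$ with probability at least $1-\delta$. Since $|g|\le1$,

$$
\mathbb E\operatorname{dist}_{\mathbb B}(g\circ\Psi,V\circ\Psi)^2\ge\mathbb E\operatorname{dist}_{\mathbb B}(g\circ\Psi,V')^2-\delta. \tag{5}
$$

**Step 3: counting dimensions.** Fix $V'$ and let $P'$ be the orthogonal projection onto it in $L^2(\mathbb B)$. Put $k(\eta)=\|P'e^{i\langle\eta,\cdot\rangle}\|^2_{L^2(\mathbb B)}$, so that $0\le k\le1$. Plancherel's theorem, applied to an orthonormal basis of $V'$, gives

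$$
\int_{\mathbb R^d}k(\eta)\,d\eta\le(2\pi)^dM'/|\mathbb B| .
$$

Applied in the variable $a$, it gives

$$
\int_{\mathbb R^d}\operatorname{dist}_{\mathbb B}(g\circ\Psi,V')^2\,da=(2\pi)^{-d}\int|\hat g(\xi)|^2\big(1-k(\delta sR^\top\xi)\big)\,d\xi. \tag{6}
$$

The vector $\delta sR^\top\xi$ is uniform on the shell $\delta|\xi|\le|\eta|\le2\delta|\xi|$. For $|\xi|>n$ we therefore have

$$
\mathbb E_{s,R}\,k(\delta sR^\top\xi)\le AM'(\delta n)^{-d}.
$$

So the average of (6) over $s$ and $R$ is at least $\|g_{>n}\|_2^2-AM'(\delta n)^{-d}$.

A point $a\notin\Omega$ contributes to (6) only if it lies within $2\delta$ of $\partial\mathcal H$. Such points contribute at most $A\delta$ in total. Together with (4) and (5), this proves (3).

**Step 4: from expectation to probability.** Suppose that $\operatorname{dist}(g,V)^2<\|g_{>n}\|_2^2-\epsilon$ with probability greater than $\epsilon$. Join $\lceil1/(\epsilon\delta)\rceil$ independent layers into one. With probability at least $1-e^{-1/\delta}\ge1-\delta$, one of them satisfies this inequality. The joined layer therefore has expected squared distance at most $\|g_{>n}\|_2^2-\epsilon+\delta|\mathcal H|$.

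Comparison with (3) for the joined layer gives

$$
\epsilon\le A\delta+AM\|p\|_\infty\epsilon^{-1}\delta^{-d-2}n^{-d}.
$$

Take $\delta$ to be a small multiple of $\epsilon$. This contradicts the hypothesis on $M$ if $c$ is small enough. ∎

### A.2 Iterates have high frequencies

Let $L=\max\{2,\sup\|DF\|\}$ and fix $m\ge1$. Along the orbit $h_t=F^t(h)$, write

$$
\ell_t=\log\|DF^t(h)\|,\qquad S_t=\sum_{i<t}\phi_m(h_i).
$$

**Lemma 1.** *With constants that depend on $m$ but not on $h$, the following hold.*

1. *$\|DF^{t-s}(h_s)\|\le A_0e^{S_t-S_s}$ for $0\le s\le t$.*
2. *If $|v|\le ce^{-S_T}/T$, then $|F^t(h+v)-F^t(h)|\le Ae^{S_T}|v|$ for all $t\le T$.*
3. *Let $\omega>0$. Suppose that $\ell_t$ is finite and that $2(\ell_t-\ell_s)-(S_t-S_s)\ge\omega(t-s)$ for all $s\le t$. Then, for $\delta\le c_\omega$ and $|v|\le\delta e^{-\ell_t}$,*
$$
|F^t(h+v)-F^t(h)-DF^t(h)v|\le A_\omega\delta^2 .
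$$

*Proof.* Split $[s,t)$ into blocks of length $m$ and two shorter end pieces. Apply the chain rule, take logarithms, and average over the $m$ possible offsets. Since $\phi_m\ge0$, this proves item 1 with $A_0=L^{2m}$.

Let $v_u=F^u(h+v)-F^u(h)$. Taylor's formula gives $v_{s+1}=DF(h_s)v_s+O(|v_s|^2)$. Solving this recursion and using item 1, we obtain

$$
|v_u-DF^u(h)v|\le A\sum_{s<u}e^{S_u-S_s}|v_s|^2. \tag{7}
$$

For item 2, assume inductively that $|v_s|\le2A_0e^{S_s}|v|$ for $s<u\le T$. The right side of (7) is then at most $ATe^{S_u+S_T}|v|^2$. For small $c$ this is at most $A_0e^{S_u}|v|$, which closes the induction.

For item 3, assume inductively that $|v_s|\le2e^{\ell_s}|v|$ for $s<u\le t$. The right side of (7) is then at most

$$
A\delta e^{\ell_u}|v|\sum_{s<u}\exp\Big(\big[(S_t-S_s)-2(\ell_t-\ell_s)\big]+\big[(\ell_t-\ell_u)-(S_t-S_u)\big]\Big).
$$

The first bracket is at most $-\omega(t-s)$ by hypothesis. The second is at most $\log A_0$ by item 1. The whole expression is thus at most $A_\omega\delta e^{\ell_u}|v|$. For small $\delta$ this closes the induction, and $u=t$ gives the claim. ∎

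*Proof of Theorem 2(a).* The selection of times below is the argument of Pliss (1972), as used for hyperbolic times by Alves et al. (2000).

Choose $\lambda_1>\lambda_0$ such that the regular states with $\lambda(h)>\lambda_1$ still have positive measure. Fix $\beta\in(\lambda_0/\lambda_1,1)$ and put $\gamma=(1-\beta)\lambda_0/24$. By Definition 1 and item 1 of Lemma 1, there are $m$, $t_0$ and a compact set $Z\subset\operatorname{int}\mathcal H$ of positive measure on which

$$
\ell_t\ge\lambda_1t,\qquad|\ell_t-\lambda(h)t|\le\gamma t,\qquad|S_t-\lambda(h)t|\le\gamma t\qquad(t\ge t_0).
$$

Put $b_t=2\ell_t-S_t-\lambda_0t/2$. On $Z$ we have $|b_t-(\lambda(h)-\lambda_0/2)t|\le3\gamma t$ for $t\ge t_0$. Hence, for large $T$,

$$
b_T-\max_{s\le\beta T}b_s\ge(1-\beta)\lambda_0T/2-6\gamma T=6\gamma T .
$$

The increments of $b_t$ are at most $2\log L$. So for each $h\in Z$, at least $3\gamma T/\log L$ times $t\in(\beta T,T]$ are *records*, meaning that $b_t\ge b_s$ for all $s\le t$. By Fubini's theorem, a single time $t\in(\beta T,T]$ is a record for all $h$ in a set $Z_T\subset Z$ with $|Z_T|\ge c$.

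At a record, item 3 of Lemma 1 applies with $\omega=\lambda_0/2$. Fix a small $\delta<1$. For $h\in Z_T$, let $B_h$ be the ball about $h$ of radius $\delta e^{-\ell_t}\le e^{-\beta\lambda_1T}$. It lies in $\mathcal H$ when $T$ is large.

On $B_h$, the affine approximation of $F^t$ has root-mean-square distance at least $\delta/\sqrt{d+2}$ from every constant. The remainder is $O(\delta^2)$. Consequently,

$$
\inf_{y\in\mathbb R^d}\int_{B_h}|F^t-y|^2\ge c\,\delta^2|B_h|. \tag{8}
$$

By the Vitali covering lemma, we can select disjoint balls $B_i$ among these with $\sum_i|B_i|\ge5^{-d}|Z_T|$.

Let $g=F^t1_{\mathcal H}$ and $n=e^{\lambda_2T}$, where $\lambda_0<\lambda_2<\beta\lambda_1$. Let $y_i$ be the mean of $g_{\le n}$ on $B_i$. Poincaré's inequality gives

$$
\sum_i\int_{B_i}|g_{\le n}-y_i|^2\le Ae^{-2\beta\lambda_1T}\|\nabla g_{\le n}\|_2^2\le Ae^{-2\beta\lambda_1T}n^2\to0 .
$$

Together with (8), this shows that $\|g_{>n}\|_2\ge c$ for all large $T$, with $c$ independent of $T$.

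Some coordinate of $g$ satisfies a bound of the same form, and $g$ is bounded uniformly in $T$. Since $M=o(n^d)$, Theorem 1 applies to a fixed multiple of this coordinate, with arbitrarily small $\epsilon$. Finally, every coordinate of $CK^t\mathcal F_M$ lies in $V$, and the density of $\mu$ is bounded below. ∎

### A.3 Polynomials in a sampled tanh layer

From now on $\sigma=\tanh$. Let $\mathcal H^+$ be the closed $1$-neighborhood of $\mathcal H$. On $C(\mathcal H^+)$, define the seminorm

$$
\mathcal N(f)=\inf_{\mathbf c\in\mathbb R^M}\Big(\sup_{\mathcal H^+}|f-\mathbf c^\top\mathcal F_M|+\rho_M|\mathbf c|_1\Big).
$$

For every cutoff $\rho\le\rho_M$ we have $\|(I-P)\mathbf c^\top\mathcal F_M\|\le\rho_M|\mathbf c|_2$. Hence $\|(I-P)f\|\le\mathcal N(f)$.

We use the following form of the propagation of smallness (Vessella, 1999; Apraiz & Escauriaza, 2013). Let $u$ be real-analytic on a ball $B_{2r}$, with $|\partial^\alpha u|\le|\alpha|!\,\varrho^{-|\alpha|}$ for all $\alpha$. Let $E\subset B_{r/2}$ have measure at least $e_0>0$. Then

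$$
\sup_{B_r}|u|\le A\big(\sup_E|u|\big)^{\vartheta},
$$

where $A$ and $\vartheta>0$ depend only on $r$, $\varrho$, $e_0$ and the dimension.

**Lemma 2.** *There is $c_1>0$ such that the following holds for large $M$ and $n=\lfloor c_1M^{1/d}\rfloor$. With probability at least $1-e^{-M/3}$, every polynomial $q$ of degree at most $n$ satisfies*

$$
\mathcal N(q)\le e^{-n}\sup_{\mathcal H}|q| .
$$

*Proof.* Write a neuron as $\sigma_\theta(h)=\tanh(\langle w,h\rangle+b)$, with $\theta=(w,b)$. Off the diagonal, the map from pairs to $\theta$ is a submersion. The law $\pi$ of $\theta$ is therefore absolutely continuous. Fix a ball $\Theta$ about the origin with $\pi(\Theta)\ge3/4$.

Let $k$ be the largest integer with $J:=\binom{k+d}{d}\le M/20$. Since tanh is analytic, each $\sigma_\theta$ with $\theta\in\Theta$ is uniformly within $\eta=Ae^{-ck}$ of a polynomial of degree at most $k$ on $\mathcal H^+$.

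For a set $I$ of sample indices, let $\Gamma_I$ consist of those $\theta\in\Theta$ for which $\sigma_\theta$ is uniformly within $(J+1)\eta$ of some combination

$$
\sum_{i\in I}\mathbf c_i\sigma_{\theta_i},\qquad|\mathbf c_i|\le1 .
$$

Among the polynomials belonging to the samples in $\Theta$, choose a basis of their span with maximal volume, and let $I$ index it. Then $|I|\le J$. By Cramer's rule, every sample lies in $\Gamma_I\cup\Theta^c$.

We now use the compression argument of Littlestone & Warmuth (1986). Fix any index set $I$ and condition on its samples. If $\pi(\Gamma_I)<1/4$, the other samples all fall in $\Gamma_I\cup\Theta^c$ with probability at most $2^{|I|-M}$. A union bound over all $I$ with $|I|\le J$ gives a total probability of at most

$$
(20e)^{M/20}\,2^{-19M/20}\le e^{-M/3}.
$$

Outside this event, some $\Gamma_I$ with $|I|\le J$ has $\pi(\Gamma_I)\ge1/4$. By absolute continuity, its Lebesgue measure is at least a fixed $e_0>0$. On this set,

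$$
\mathcal N(\sigma_\theta)\le(J+1)\eta+J\rho_M\le e^{-cM^{1/d}}.
$$

Let $\mathcal L$ be any linear functional with $|\mathcal L f|\le\mathcal N(f)$ for all $f$. Since $\mathcal N$ is dominated by the uniform norm, $u(\theta)=\mathcal L\sigma_\theta$ is holomorphic and uniformly bounded in a fixed complex tube around $\mathbb R^{d+1}$. Propagation of smallness gives

$$
|u|\le Ae^{-cM^{1/d}}
$$

on a real ball about the origin. By the two-constants theorem, applied in one variable after another, the same bound holds with a smaller $c$ on a fixed complex polydisc about the origin.

Write $\tanh z=\sum_jt_jz^j$. The partial fraction expansion of tanh gives $|t_j|\ge2(2/\pi)^{j+1}$ for odd $j$. Given a multi-index $\alpha$, choose $\iota\in\{0,1\}$ so that $j=|\alpha|+\iota$ is odd. The Taylor coefficient of $w^\alpha b^\iota$ in $u$ is

$$
t_j\,\frac{j!}{\alpha!}\,\mathcal L(h^\alpha).
$$

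Cauchy's estimate and the Hahn–Banach theorem now yield

$$
\mathcal N(h^\alpha)\le A^{|\alpha|+1}e^{-cM^{1/d}}.
$$

Because $\mathcal H$ contains a cube, the absolute values of the coefficients of $q$ sum to at most $A^n\sup_{\mathcal H}|q|$. The claim follows for small $c_1$. ∎

Suppose that $f$ is bounded by a constant and is $\Lambda$-Lipschitz on $\mathcal H$, with $\Lambda\le n$. Extend it to a cube containing $\mathcal H$ and apply Jackson's theorem. On the event of Lemma 2, this gives

$$
\|(I-P)f\|\le A(\Lambda/n+e^{-n}). \tag{9}
$$

### A.4 Attaining the exponent

We work on the event of Lemma 2, so that $n\ge ce^{\lambda_0T}$. Fix $\epsilon>0$, and choose $\gamma>0$ with $\lambda+2\gamma<\lambda_0$.

*Proof of Theorem 2(b).* By regularity, there is $m_0$ such that for large $T$ the set

$$
Z=\{h\in\mathcal H:\ S_T\le(\lambda+\gamma)T\text{ for some }m\le m_0\}
$$

has $\mu(Z)\ge1-\epsilon$.

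For $t\le T$, the restriction of $F^t$ to $Z$ is Lipschitz with constant $ATe^{(\lambda+\gamma)T}=o(n)$. For nearby points this is item 2 of Lemma 1. For the other pairs of points it follows from the boundedness of $\mathcal H$.

Extend each coordinate from $Z$ to $\mathcal H$ with the same Lipschitz constant and the same supremum, and apply (9). We obtain $\mathbf c_{t,i}\in\mathbb R^M$ with

$$
\|\mathbf c_{t,i}^\top\mathcal F_M-F_i^t\|\le A\sqrt\epsilon+o(1)\qquad(t\le T,\ i\le d),
$$

where $A$ depends only on $\mathcal H$.

For large $T$ we have $M\ge d(T+1)$. An arbitrarily small perturbation then makes the vectors $\mathbf c_{t,i}$ linearly independent. Choose $K$ with $\mathbf c_{t,i}^\top K=\mathbf c_{t+1,i}^\top$ for $t<T$, and let $C$ have the rows $\mathbf c_{0,i}^\top$. This rollout has error at most $A\sqrt\epsilon+o(1)$, and $\epsilon$ was arbitrary. ∎

For the EDMD matrices and an observable $f$, the errors $e_t=(P\mathcal K)^tPf-\mathcal K^tf$ satisfy

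$$
e_0=(P-I)f,\qquad e_t=P\mathcal Ke_{t-1}+(P-I)\mathcal K^tf. \tag{10}
$$

When $\rho=0$, the matrix $G$ is almost surely invertible, because tanh neurons with nonzero weights and distinct parameters $\pm\theta$ are linearly independent (Sussmann, 1992). So (2) is then the usual least-squares solution.

*Proof of Theorem 2(c).* The measure $\mu$ is invariant. By the theorems of Kingman and Birkhoff, there is a single $m$ such that

$$
\mu\{S_T>(\lambda+\gamma)T\}\le\epsilon
$$

for all large $T$. Let $\psi$ equal $1$ below $\lambda+\gamma$, equal $0$ above $\lambda+2\gamma$, and be linear in between. Define

$$
\Phi(y)=\frac1T\sum_{i=1}^T\phi_m(F^{-i}y),\qquad\tilde f(y)=\psi(\Phi(y))\,y .
$$

By invariance, $\|\tilde f-\mathrm{id}\|\le A\sqrt\epsilon$, with $A$ depending only on $\mathcal H$.

Fix $t\le T$. The function $\tilde f\circ F^t$ vanishes on the open set where $\Phi\circ F^t>\lambda+2\gamma$. At every other state,

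$$
\sum_{i=t-T}^{t-1}\phi_m(F^ih)\le(\lambda+2\gamma)T .
$$

A symplectic matrix has the same operator norm as its inverse. Item 1 of Lemma 1 therefore gives

$$
\|DF^j(h)\|\le Ae^{(\lambda+2\gamma)T}\qquad\text{for all }t-T\le j\le t,
$$

including negative $j$.

The functions $\phi_m$ and $\psi$ are Lipschitz. So the derivative of the Lipschitz function $\tilde f\circ F^t$ is bounded almost everywhere by $Ae^{(\lambda+2\gamma)T}$. Since $\mathcal H$ is convex, this also bounds its Lipschitz constant. By (9),

$$
\|(I-P)\mathcal K^t\tilde f\|\le Ae^{-cT}\qquad(t\le T).
$$

Both $P$ and $\mathcal K$ are contractions. Thus (10) bounds the rollout error for $\tilde f$ by $A(T+1)e^{-cT}$. Replacing $\tilde f$ by $\mathrm{id}$ changes this error by at most $2\|\tilde f-\mathrm{id}\|$. As $\epsilon$ was arbitrary, the claim follows. ∎

### A.5 Re-lifted rollouts

Re-lifting evaluates the network at predicted states, which may lie slightly outside $\mathcal H$. We therefore need uniform estimates on a neighborhood. With $n$ as in Lemma 2, let $U$ be the $e^{-\sqrt n}$-neighborhood of $\mathcal H$, and write $\|f\|_U=\sup_U|f|$.

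**Lemma 3.** *For large $M$, with probability $1-O(1/M)$, every $v=\mathbf c^\top\mathcal F_M$ satisfies*

$$
\|v\|_U\le M^A\big(\|v\|+\rho_M|\mathbf c|_2\big).
$$

*Proof.* Since $p$ is bounded, all pairs satisfy $|x_j'-x_j|\ge M^{-2}$ with probability $1-O(1/M)$. On this event, $v$ is holomorphic on $|\operatorname{Im}z|\le2r$ with $r=cM^{-2}$. It is bounded there by $A\sqrt M|\mathbf c|_2\le e^{2M}\rho_M|\mathbf c|_2$.

Fix $h\in\mathcal H$. The Taylor polynomial $q$ of degree $5M$ at $h$ differs from $v$ by at most $\rho_M|\mathbf c|_2$ on $B(h,r)$.

The convex body $Q=\mathcal H\cap\overline{B(h,r)}$ contains a ball of radius $cr$. Markov's inequality for convex bodies (Wilhelmsen, 1974) bounds the gradient of a polynomial of degree $k$ by $4k^2/\operatorname{width}(Q)$ times its supremum. Hence

$$
\sup_Q|\nabla q|\le AM^4\sup_Q|q| .
$$

It follows that $|q|\ge\frac12\sup_Q|q|$ on a subset of $Q$ of volume at least $cM^{-4d}$. Therefore

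$$
\sup_Q|q|\le M^A\big(\|v\|+\rho_M|\mathbf c|_2\big).
$$

Iterating Markov's inequality in the Taylor expansion of $q$ at $h$ gives $|q|\le2\sup_Q|q|$ on $B(h,M^{-5})$. For large $M$, these balls cover $U$. ∎

*Proof of Theorem 3.* We work on the events of Lemmas 2 and 3.

Because of the cutoff, $Pf$ has a coefficient vector with $\rho_M|\mathbf c|_2\le\|f\|$. Lemma 3 gives

$$
\|Pf\|_U\le M^A\sup_{\mathcal H}|f|. \tag{11}
$$

For $v=\mathbf c^\top\mathcal F_M$, the function $v-Pv$ has norm at most $\rho_M|\mathbf c|_2$ and a coefficient vector of length at most $|\mathbf c|_2$. Write

$$
Pf-f=P(f-v)+(Pv-v)+(v-f).
$$

Applying (11) and Lemma 3, and optimizing over $v$, we obtain

$$
\|Pf-f\|_U\le M^A\mathcal N(f). \tag{12}
$$

We claim that each $F^t$ with $0\le t\le\tau$ is within $Ae^{-cn}$ of a polynomial of degree at most $n$, uniformly on $U$.

- In the analytic case, this is the Bernstein–Walsh theorem (Siciak, 1962): a function that is real-analytic near a compact subset of $\mathbb R^d$ is approximated by polynomials at a geometric rate. We apply it to a fixed compact neighborhood of $\mathcal H$.
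- In the polynomial case, $k^\tau\le n$ and $L^\tau e^{-\sqrt n}\to0$. So $F^t$ is itself a polynomial of degree at most $n$ on $U$.

Lemma 2, together with (11) and (12), now gives

$$
\|(P-I)F^t\|_U\le M^Ae^{-cn}\qquad(0\le t\le\tau).
$$

Insert this into (10) with $f=\mathrm{id}$, and use (11) and $F(\mathcal H)\subset\mathcal H$. Since $\tau=O(\log M)$, there is $c_2>0$ such that

$$
\|CK^t\mathcal F_M-F^t\|_U\le M^{A(\tau+1)}e^{-cn}\le e^{-c_2n}\qquad(t\le\tau).
$$

Let $\Delta_t=|\hat h_t-F^t(h)|$. As long as $\hat h_{j\tau}\in U$,

$$
\Delta_{j\tau+t}\le L^t\Delta_{j\tau}+e^{-c_2n}\qquad(1\le t\le\tau).
$$

By induction, $\Delta_t\le tL^te^{-c_2n}$. For $t\le cn$ with $c$ small, this is at most $e^{-c_2n/2}$. That is smaller than $e^{-\sqrt n}$, so the predicted states stay in $U$ and the induction continues over this whole range. Since $n=\lfloor c_1M^{1/d}\rfloor$, the theorem follows. ∎
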